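\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\x}{\bm{x}}
\newcommand{\B}{\bm{B}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Invariance Principle for $G$-Brownian-Motion-Driven Stochastic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Stochastic differential equations driven by $G$-Brownian motion ($G$-SDEs) model systems whose noise has an uncertain covariance. X.~Peng, Zhou, Lin and Mao proved an invariance principle for $G$-SDEs whose coefficients are continuous and, uniformly in time, locally Lipschitz and locally bounded. Let $V\ge0$ be a Lyapunov function, radially unbounded uniformly in time, with $\cL V\le\gamma(t)-\eta(\x)$, where $\gamma\ge0$ is integrable and $\eta\ge0$ is continuous. The principle says that, quasi-surely, $V$ converges along the solution and the solution approaches the zero set of $\eta$. We give a short proof of this theorem in full. The key observation is that $V$ remains a Lyapunov function when a small bump supported in $\{\eta>0\}$ is added to it. This replaces the stochastic Barbalat lemma, together with its crossing times and increment estimates.

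\section{Introduction}

LaSalle's invariance principle \cite{LaSalle} locates the limit points of a trajectory in the set where a Lyapunov function stops decreasing. Stochastic versions go back to Kushner \cite{Kushner}. They were developed for nonautonomous It\^o equations by Mao \cite{Mao99} and by Deng, Krsti\'c and Williams \cite{DKW}, and have been extended to equations with delay \cite{Mao02} and to local Lyapunov conditions \cite{ZLMW}. When the covariance of the noise is uncertain, a natural setting is S.~Peng's $G$-expectation \cite{Peng}. There, well-posedness and Lyapunov stability were studied in \cite{Peng,Gao,LLL}, and the invariance principle was established by X.~Peng, Zhou, Lin and Mao \cite{PZLM}.

A Lyapunov inequality readily gives $\int_0^\infty\eta(\x(t))\,\rd t<\infty$. The difficulty is to deduce that $\eta(\x(t))\to0$. This is usually done by controlling the oscillation of the paths over short time intervals, either directly \cite{Mao99,DKW,Mao02} or through a stochastic Barbalat lemma \cite{WXX}. In \cite[Lemma~V.8 and Appendix~VIII\,C]{PZLM}, one introduces the successive times at which $\eta(\x(t))$ crosses two levels. Moment and maximal inequalities then show that each crossing lasts a fixed time with a fixed probability, and summing over the crossings gives a contradiction.

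In this article we show that no control of oscillations is needed. Section~\ref{pre} fixes the notation and recalls the standard facts that we use. Section~\ref{conv} proves, by the classical supermartingale argument, that a Lyapunov function converges along the solution. Section~\ref{inv} applies that result to two Lyapunov functions and obtains the main theorem of \cite{PZLM}, which reads as follows.

\begin{theorem}[{\cite[Theorems II.2 and V.10]{PZLM}}]\label{main}
Consider the $G$-SDE
\begin{equation}\label{GSDE}
\rd\x(t)=\bm f(\x(t),t)\,\rd t+\bm g(\x(t),t)\,\rd\B(t)+\bm h(\x(t),t)\,\rd\langle\B\rangle(t),\qquad \x(0)=\x_0\in\R^d,
\end{equation}
with continuous coefficients that are locally Lipschitz and locally bounded in $\x$, uniformly in $t$ \textup{(}Assumptions~\ref{lip} and~\ref{bdd}\textup{)}. Let $\cL$ be the associated operator \eqref{L}. Suppose that $V\in C^{2,1}(\R^d\times\R_+;\R_+)$, $\gamma\in L^1(\R_+;\R_+)$ and $\eta\in C(\R^d;\R_+)$ satisfy
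\begin{equation}\label{UB}
\lim_{|\x|\to\infty}\ \inf_{t\ge0}V(\x,t)=\infty \tag{UB}
\end{equation}
and $\cL V(\x,t)\le\gamma(t)-\eta(\x)$ on $\R^d\times\R_+$. Then $\Ker(\eta):=\{\eta=0\}$ is nonempty. Quasi-surely, the solution exists for all $t\ge0$, $V(\x(t),t)$ has a finite limit as $t\to\infty$, and
\[
\lim_{t\to\infty}\eta(\x(t))=0,\qquad \lim_{t\to\infty}d\big(\x(t),\Ker(\eta)\big)=0 .
\]
\end{theorem}

The idea is to take a bump function $\varphi\ge0$ supported in $\{\eta>0\}$. For small $\varepsilon$, the term $-\eta$ absorbs $\varepsilon\cL\varphi$, so $V+\varepsilon\varphi$ is again a Lyapunov function. Both $V$ and $V+\varepsilon\varphi$ converge along the solution, hence so does $\varphi$. Being integrable in time, $\varphi(\x(t))$ must tend to zero.

This argument has deterministic relatives. Supplementing a weak Lyapunov function by an auxiliary one is the basis of Matrosov's method \cite{Matrosov,AP}. Passing to a function whose derivative is dominated by an integrable quantity, such as $u^3$ when $u\in L^2$ and $u'\in L^\infty$, is a known alternative to Barbalat's lemma; see \cite{Tao,FW}. The reduction to one probability measure at a time is also not new, and is used in \cite[Theorem~IV.3]{PZLM}. Our contribution is the bump perturbation of Section~\ref{inv}, which we have not seen in earlier proofs of stochastic invariance principles. Section~\ref{ex} gives two examples, and Section~\ref{concl} concludes.

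\section{Preliminaries}\label{pre}

Let $\Omega$ be the space of continuous paths $\R_+\to\R^m$ starting at $\bm0$, let $\B$ be the canonical process, and let $\mathscr F_t=\sigma(\B(s):s\le t)$. Denote by $\mathbb S^m$ the symmetric $m\times m$ matrices, and let $G:\mathbb S^m\to\R$ be monotone and sublinear. In particular, $G$ is continuous and $G(\bm0)=0$. No nondegeneracy is assumed. Let $\hE$ be the $G$-expectation, under which $\B$ is a $G$-Brownian motion. For its construction, and for the spaces $L_G^p$ and $M_G^p$, see \cite{Peng}.

As in \cite{PZLM}, $\cQ$ is the set of all Borel probability measures $Q$ on $\Omega$ with $E_Q[X]\le\hE[X]$ for every $X\in L_G^1(\Omega)$. A Borel event holds \emph{quasi-surely} (q.s.) if its complement has zero capacity $c:=\sup_{Q\in\cQ}Q$, that is, if it holds $Q$-a.s.\ for every $Q\in\cQ$. A countable intersection of quasi-sure events is therefore quasi-sure.

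The next lemma is standard (cf.\ \cite{DHP,STZ}). It allows us to use ordinary stochastic calculus.

\begin{lemma}\label{classical}
Under each $Q\in\cQ$, the process $\B$ is a continuous square-integrable martingale, and the $G$-It\^o integrals and $\langle\B\rangle$ agree a.s.\ with their classical counterparts. Moreover, $\rd\langle\B\rangle(t)=\bm a(t)\,\rd t$ for a bounded process $\bm a$ such that, $\rd t\otimes\rd Q$-a.e.,
\begin{equation}\label{density}
\tfrac12\tr\big(\bm A\bm a(t)\big)\le G(\bm A)\qquad\text{for all }\bm A\in\mathbb S^m .
\end{equation}
\end{lemma}

The coefficients $\bm f,\bm g,\bm h$ in \eqref{GSDE} are continuous functions on $\R^d\times\R_+$ with values in $\R^d$, $\R^{d\times m}$ and $\R^{d\times m\times m}$, respectively.

\begin{assumption}\label{lip}
For each $N$, the functions $\bm f(\cdot,t)$, $\bm g(\cdot,t)$ and $\bm h(\cdot,t)$ are Lipschitz on $\{|\x|\le N\}$, with a constant independent of $t$.
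\end{assumption}

Under this assumption, the usual truncation \cite[proof of Theorem~4.5]{LLL} gives a q.s.\ unique continuous solution of \eqref{GSDE} on $[0,\tau_\infty)$, where
\[
\tau_N:=\inf\{t\ge0:|\x(t)|\ge N\}\quad(N>|\x_0|),\qquad \tau_\infty:=\lim_{N\to\infty}\tau_N .
\]
For completeness, the Appendix recalls this construction and proves Lemma~\ref{classical}.

For $U\in C^{2,1}(\R^d\times\R_+)$, with summation over repeated indices, set
\begin{equation}\label{L}
\cL U:=U_t+U_{x_i}f^i+G(\bm\kappa^U),\qquad
\kappa^U_{ij}:=U_{x_k}(h^{kij}+h^{kji})+U_{x_kx_l}g^{ki}g^{lj}.
\end{equation}
Since $\bm\kappa^U$ is linear in $U$ and $G$ is sublinear,
\begin{equation}\label{sub}
\cL(U+\varepsilon W)\le\cL U+\varepsilon\cL W\qquad\text{for } U,W\in C^{2,1}\text{ and }\varepsilon\ge0 .
\end{equation}

\section{Convergence of Lyapunov Functions}\label{conv}

The following proposition is the classical Lyapunov argument \cite{Khas,Kushner}, carried out under each $Q$. Besides It\^o's formula, it uses one textbook fact: a nonnegative continuous local martingale with a deterministic initial value is a supermartingale, and hence has a finite limit almost surely \cite{RY}.

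\begin{proposition}\label{lyap}
Let Assumption~\ref{lip} hold. Suppose that $U\in C^{2,1}(\R^d\times\R_+;\R_+)$ satisfies \eqref{UB} and $\cL U(\x,t)\le\gamma(t)-w(\x)$, where $\gamma\in L^1(\R_+;\R_+)$ and $w\in C(\R^d;\R_+)$. Then, quasi-surely,
\begin{enumerate}
\item[\textup{(i)}] $\tau_\infty=\infty$ and $\sup_{t\ge0}|\x(t)|<\infty$;
\item[\textup{(ii)}] $U(\x(t),t)$ has a finite limit as $t\to\infty$, and $\int_0^\infty w(\x(t))\,\rd t<\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
The events in (i) and (ii) do not depend on $Q$, so it suffices to prove them a.s.\ under a fixed $Q\in\cQ$. By Lemma~\ref{classical} and It\^o's formula, $\rd U(\x(t),t)=b(t)\,\rd t+\rd M(t)$ on $[0,\tau_\infty)$, where
\[
b=U_t+U_{x_i}f^i+\tfrac12\tr(\bm\kappa^U\bm a),\qquad M(t)=\int_0^tU_{x_i}g^{ij}\,\rd B_j ,
\]
and all functions are evaluated along the solution. By \eqref{density}, $b\le\cL U\le\gamma-w$. Hence $A(t):=\int_0^t(\gamma-b)\,\rd s$ is nondecreasing and $A(t)\ge\int_0^tw(\x(s))\,\rd s$. With $C:=U(\x_0,0)+\int_0^\infty\gamma\,\rd s$, we obtain
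\begin{equation}\label{identity}
U(\x(t),t)+A(t)+\int_t^\infty\gamma(s)\,\rd s=C+M(t),\qquad t<\tau_\infty .
\end{equation}
All three terms on the left are nonnegative.

(i) The integrand of $M$ is bounded on $[0,t\wedge\tau_N]$, so $E_Q[M(t\wedge\tau_N)]=0$. Taking expectations in \eqref{identity} at time $t\wedge\tau_N$ gives
\[
Q(\tau_N\le t)\,\inf_{|\bm y|\ge N,\ s\ge0}U(\bm y,s)\le C .
\]
Let $t\to\infty$ and then $N\to\infty$. By \eqref{UB}, $Q(\tau_N<\infty)\to0$. Thus, almost surely, $\tau_N=\infty$ for some $N$.

(ii) Now $C+M$ is a nonnegative continuous local martingale on $[0,\infty)$, so it has a finite limit a.s. The nondecreasing process $A\le C+M$ then has a finite limit too, and this limit bounds $\int_0^\infty w(\x(t))\,\rd t$. By \eqref{identity}, $U(\x(t),t)$ has a finite limit as well.
\end{proof}

\section{Invariance Principle by Perturbation}\label{inv}

We now bring in the second hypothesis on the coefficients.

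\begin{assumption}\label{bdd}
For each $N$, the functions $\bm f$, $\bm g$ and $\bm h$ are bounded on $\{|\x|\le N\}\times\R_+$.
\end{assumption}

\begin{proof}[Proof of Theorem~\ref{main}]
Apply Proposition~\ref{lyap} with $(U,w)=(V,\eta)$. Quasi-surely, the solution is global and bounded, and $V(\x(t),t)$ has a finite limit.

Let $D$ be an open ball, with center $\bm z\in\mathbb Q^d$ and rational radius $r>0$, whose closure lies in $\{\eta>0\}$. Put
\[
\varphi(\x):=\big(\max\{r^2-|\x-\bm z|^2,\,0\}\big)^3 .
\]
This $C^2$ function is positive on $D$, and it vanishes off $D$ together with its first and second derivatives. Hence $\varphi+\cL\varphi$ is zero for $\x\notin D$, and by Assumption~\ref{bdd} it is bounded on $D\times\R_+$. Since $\inf_D\eta>0$, there is an $\varepsilon>0$ such that $\varepsilon(\varphi+\cL\varphi)\le\eta$ on $\R^d\times\R_+$. By \eqref{sub},
\begin{equation}\label{key}
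\cL(V+\varepsilon\varphi)\ \le\ \gamma-\eta+\varepsilon\cL\varphi\ \le\ \gamma-\varepsilon\varphi .
\end{equation}
As $V+\varepsilon\varphi\ge V$, Proposition~\ref{lyap} also applies with $(U,w)=(V+\varepsilon\varphi,\varepsilon\varphi)$. So, quasi-surely,
\[
\varepsilon\varphi(\x(t))=(V+\varepsilon\varphi)(\x(t),t)-V(\x(t),t)
\]
has a limit and is integrable over $\R_+$. The limit must be $0$. Since $\varphi$ is continuous and positive on $D$, quasi-surely $\x(t)$ has no limit point in $D$ as $t\to\infty$.

There are countably many such balls, and they cover the open set $\{\eta>0\}$. Thus, quasi-surely, every limit point of $\x(t)$ lies in $\Ker(\eta)$. A bounded path has a limit point, so $\Ker(\eta)\ne\emptyset$. Finally, a continuous function that vanishes at all limit points of a bounded path tends to $0$ along that path. This applies to both $\eta$ and $d(\cdot,\Ker(\eta))$.
\end{proof}

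\begin{remark}
For $G(\bm A)=\frac12\tr\bm A$, the set $\cQ$ consists of the Wiener measure alone. The same argument then proves the stochastic LaSalle theorem for ordinary It\^o equations under Assumptions~\ref{lip} and~\ref{bdd}, and Lemma~\ref{classical} is not needed.
\end{remark}

\section{Illustrative Examples}\label{ex}

The first example shows the absorption in \eqref{key} in a control problem. The second shows that Assumption~\ref{bdd}, which we used only to choose $\varepsilon$, cannot be dropped.

\begin{example}
Let $m=1$ and $G(r)=\frac12(\overline\sigma^2r^+-\underline\sigma^2r^-)$. We add a feedback gain $k$ and uncertain noise to a standard adaptive control system (see \cite[Example~10]{FW}):
\[
\rd x_1=\big(-kx_1+\theta(t)x_2\big)\rd t+x_1\,\rd B,\qquad \rd x_2=-\theta(t)x_1\,\rd t .
\]
Here $\theta$ is bounded and continuous, and $2k>\overline\sigma^2$. For $V=|\x|^2$ we have $\cL V=-\eta$ with $\eta=(2k-\overline\sigma^2)x_1^2$, so Theorem~\ref{main} gives $x_1(t)\to0$ q.s. In general $\cL\eta$ is not dominated by a multiple of $\eta$ near $\Ker(\eta)$, because it contains a multiple of $\theta x_1x_2$. The flatter function $|x_1|^3$ does satisfy $|\cL(|x_1|^3)|\le C_N\eta$ for $|\x|\le N$, with a constant $C_N$. The bumps of Section~\ref{inv} provide such domination for an arbitrary continuous $\eta$.
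\end{example}

\begin{example}
Choose $p\in C^1(\R_+;[0,1])$ with $\int_0^\infty p^2\,\rd t<\infty$ and $p(n)=1$ for all $n\in\mathbb N$. Let $d=1$, $g=h=0$, $f(x,t)=p'(t)+p(t)-x$ and $V(x,t)=(x-p(t))^2$. Then
\[
\cL V=-2(x-p(t))^2\le2p(t)^2-x^2 .
\]
With $\gamma=2p^2$ and $\eta=x^2$, all hypotheses of Theorem~\ref{main} hold except Assumption~\ref{bdd}. Yet the solution $x(t)=p(t)$ has $\eta(x(n))=1$ for every $n$.
\end{example}

\section{Conclusion}\label{concl}

We have derived the invariance principle of \cite{PZLM}, with no additional hypothesis, from the classical It\^o formula and the convergence of nonnegative supermartingales. Identity \eqref{identity} gives nonexplosion, boundedness and the convergence of $V$. Inequality \eqref{key} does the work of the stochastic Barbalat lemma. Since \eqref{key} requires only that $\cL$ be local, sublinear and bounded on bump functions, the argument may be useful for other continuous dynamics.

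\section{Appendix}

\subsection{Proof of Lemma~\ref{classical}}

Fix $Q\in\cQ$, and let $\hE_s$ be the conditional $G$-expectation. Let $X\in L_G^1(\Omega)$, and let $\xi\ge0$ be a bounded Lipschitz function of finitely many values $\B(r)$ with $r\le s$. The basic rules for $\hE_s$ \cite{Peng} give
\[
E_Q\big[\xi(X-\hE_s[X])\big]\le\hE\big[\xi(X-\hE_s[X])\big]=\hE\big[\xi\,\hE_s[X-\hE_s[X]]\big]=0 .
\]
Such $\xi$ approximate the indicator of any set in $\mathscr F_s$, boundedly and in $Q$-probability. We thus recover the known inequality (cf.\ \cite[Lemma~17]{HP})
\begin{equation}\label{dom}
E_Q[X\mid\mathscr F_s]\le\hE_s[X]\qquad Q\text{-a.s.}
\end{equation}

For $s<t$ put $\bm\Delta=\B(t)-\B(s)$. Then $\hE_s[\pm\Delta_i]=0$ and $\hE_s[\bm\Delta^\top\bm A\bm\Delta]=2G(\bm A)(t-s)$. By \eqref{dom}, $\B$ is a square-integrable $Q$-martingale. Being continuous, it remains one in the usual augmentation of the filtration. The $G$-It\^o integrals and $\langle\B\rangle$ are limits of the same elementary sums as the classical ones, in norms that dominate the corresponding $Q$-norms. Hence the two constructions agree $Q$-a.s.

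By \eqref{dom} with $X=\bm\Delta^\top\bm A\bm\Delta$, the process $\tr(\bm A\langle\B\rangle(t))-2G(\bm A)t$ is a $Q$-supermartingale. It is continuous and of finite variation, so the martingale part of its Doob--Meyer decomposition vanishes and it is nonincreasing. Take $\bm A=\bm I$. Since the increments of $\langle\B\rangle$ are positive semidefinite, $\langle\B\rangle$ is Lipschitz, with a positive semidefinite density $\bm a$ satisfying $\tr\bm a\le2G(\bm I)$. Differentiation gives \eqref{density} simultaneously for all rational $\bm A$, and the continuity of $G$ extends it to all $\bm A$. \qed

\begin{remark}
The $G$-semimartingale convergence theorem \cite[Theorems II.1 and IV.2]{PZLM} was not used above, but it also follows from \eqref{dom}. Let $Z=Z(0)+A^1-A^2+M\ge0$, where $A^1,A^2$ are nondecreasing and start at $0$, and $\hE[Z(0)]+\hE[A^1(\infty)]<\infty$. Let $M$ be a continuous $G$-supermartingale with $M(0)=0$ and $M(t)\in L_G^1(\Omega_t)$. By \eqref{dom}, $M$ is a supermartingale under each $Q\in\cQ$. It is bounded below by the integrable variable $-Z(0)-A^1(\infty)$, so it has a finite limit q.s. The same then holds for $A^2\le Z(0)+A^1+M$, and hence for $Z$.
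\end{remark}

\subsection{The Local Solution}

A $G$-SDE whose coefficients are continuous and globally Lipschitz in $\x$, uniformly in $t$, has a unique continuous solution lying in $M_G^2([0,T];\R^d)$ for every $T$ \cite{Peng,Gao}. For an integer $N>|\x_0|$, compose $\bm f,\bm g,\bm h$ with the nearest-point projection onto $\{|\x|\le N\}$. Under Assumption~\ref{lip}, the resulting equation is of this kind. Let $\x^N$ be its solution, and let $\tau_N$ be the first time that $|\x^N|$ reaches $N$.

By Lemma~\ref{classical}, under each $Q\in\cQ$ the processes $\x^N$ and $\x^{N+1}$ solve classical Lipschitz equations whose coefficients agree on $\{|\x|\le N\}$. By pathwise uniqueness they coincide up to $\tau_N$, $Q$-a.s.\ for each $Q$ and hence q.s. Setting $\x=\x^N$ up to $\tau_N$ defines the solution on $[0,\tau_\infty)$. For the same reason, any other solution agrees with $\x^N$ up to $\tau_N$.

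\end{document}
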